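# Ranking trees that match the area under the ROC convex hull

Claude

*Autonomous unpublished manuscript*

### How to choose splits so that errors do not pile up

**Abstract** A ranking tree cannot revise a split, and the convergence theory of the TreeRank algorithm assumes that the available splits include the level sets of the regression function. We show that a different choice of splits makes this assumption unnecessary, provided performance is measured against the ROC convex hull of the splits. For any distribution, any $k$ classifiers can be arranged in a left-right oriented tree, each used at most once, whose AUC is at least the area under their hull. The same holds for every monotone quasi-convex functional of the gain curve, such as average precision. A random tree of this kind dominates the whole hull on average, which a single such tree cannot always do. For splits in a class of VC dimension $V$, given a near-minimizer of the empirical cost-sensitive error, we learn a tree whose AUC falls short of the hull of the class by $O(\sqrt{V/n})$ at a fixed class proportion. It takes $O((n/V)^{1/4})$ classification calls and leaves. The rate and the number of leaves are optimal in the worst case. A random tree attains the same rate for the whole curve, on average and up to a logarithmic factor.

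**Keywords** Bipartite ranking · Ranking trees · ROC convex hull · AUC · Splitting rules · Cost-sensitive classification

## 1 Introduction

In *bipartite ranking*, one observes independent copies of a pair $(X,Y)\in\mathcal X\times\{-1,+1\}$ and seeks an order on $\mathcal X$ that puts positive instances first. Each initial segment of the order is a classifier. A good ranking must therefore solve many classification problems at once, with solutions that are nested.

The TreeRank algorithm of Clémençon and Vayatis (2009) obtains nested solutions by recursive partitioning. Clémençon, Depecker and Vayatis (2011) observed that each split is a cost-sensitive classification problem, so that any classification method can supply it. They also identified the weakness of the construction. An instance sent to the lower side of a split stays below the whole upper side, and such errors accumulate as the tree grows. Their paper closes by calling for search and aggregation strategies against this pile-up. The convergence analysis of TreeRank avoids the misspecified case by assuming that the class of splits contains the true level sets.

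Without that assumption, the natural benchmark is the *ROC convex hull* of the class (Provost and Fawcett 2001). The hull may use a different classifier at each operating point, with no nesting constraint. It is at least as good as every scoring function whose level sets lie in the class.

Several methods turn classifiers into one ranking. Barreno et al. (2007) dominate the hull of $k$ classifiers by sorting their $2^k$ intersections. Clémençon and Vayatis (2010) overlay estimated level sets and compare the result with the optimal curve under regularity assumptions. Balcan et al. (2008) and Ailon and Mohri (2008) reduce ranking to the classification of *pairs*. The strongest assumption-free results concern omniprediction (Gopalan et al. 2022). Okoroafor et al. (2025) learn one predictor that competes with a class at all costs, at rate $\sqrt{V/n}$ up to logarithms. Gibbs and Tibshirani (2025) and Noarov and Roth (2026) obtain deterministic predictors. It is thus known that *some* score approaches the hull. These scores are not ranking trees, and the ensemble of Gibbs and Tibshirani uses a grid of order $1/\varepsilon$ classifiers for accuracy $\varepsilon$.

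We prove that the hierarchical structure itself loses nothing against the hull. Any $k$ classifiers can be placed in a ranking tree with at most $k+1$ leaves whose AUC is at least the area under their hull. There is no error term, and the leaves are not re-sorted. Consequently the error of a classification routine is paid once, whatever the depth. Accuracy $\varepsilon$ takes $O(\varepsilon^{-1/2})$ classifiers and leaves, and, for the AUC, the same order of sample size as one classification problem.

The proof rests on an exchange inequality between two candidate splits. Replacing two sets by their union and intersection is the familiar uncrossing step of submodular optimization. Symmetrizing over a random pivot is inspired by Ailon and Mohri's analysis of QuickSort. Here the pivots are classifiers, and the uncrossing is corrected so that both sets keep their masses.

Section 2 fixes notation and gives an example of pile-up. Section 3 presents the splitting rule and the main theorem. Section 4 treats learning from data, and Sect. 5 gives lower bounds. All proofs are in Appendix A.

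## 2 Background and preliminaries

### 2.1 Curves, hulls and criteria

Let $p=\mathbb P\{Y=+1\}\in(0,1)$ and $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$. Let $G$ and $H$ be the laws of $X$ given $Y=+1$ and $Y=-1$. A classifier is a measurable set $C$, to which we attach the point $(\mu(C),\sigma(C))$, where
$$\mu(C)=\mathbb P\{X\in C\},\qquad \sigma(C)=\mathbb P\{X\in C,\ Y=+1\}.$$

The *gain curve* $\gamma$ of an ordered partition $A_1,\dots,A_N$ is the broken line through the points attached to $A_1\cup\dots\cup A_l$, $0\le l\le N$. It is the image of the ROC curve under $(\alpha,\beta)\mapsto((1-p)\alpha+p\beta,\ p\beta)$. This linear map preserves convex hulls and domination, and
$$\mathrm{AUC}(\gamma)=\frac{\int_0^1\gamma(u)\,du-p^2/2}{p(1-p)}.\tag{1}$$

**Definition 1** (HULL) The hull $h_{\mathcal S}$ of a family $\mathcal S$ of classifiers is the least concave function on $[0,1]$ lying above the points attached to $\mathcal S\cup\{\emptyset,\mathcal X\}$.

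Thus $\mathrm{AUC}(h_{\mathcal S})$ is the area under the ROC convex hull. It equals the optimal value $\mathrm{AUC}^*$ when $\mathcal S$ contains the upper level sets of $\eta$.

**Definition 2** (CRITERION) A criterion is an extended real functional $\Phi$ of bounded Borel functions on $(0,1]$ that is monotone and quasi-convex. That is, $f\le g$ implies $\Phi(f)\le\Phi(g)$, and $\Phi(\lambda f+(1-\lambda)g)\le\max\{\Phi(f),\Phi(g)\}$ for $\lambda\in[0,1]$.

Every integral $\int\gamma\,dW$ against a finite positive measure is a criterion. This covers the AUC and, after integration by parts, discounted cumulative gains with bounded nonincreasing discount. Average precision, with ties broken at random, is also a criterion, since it equals
$$\frac1p\int_0^1\frac{\gamma(u)}u\,d\gamma(u)=\frac p2+\frac1{2p}\int_0^1\frac{\max\{\gamma(u),0\}^2}{u^2}\,du.$$

### 2.2 Ranking trees

In a *ranking tree*, each internal node has a cell $A$ and is labeled by a classifier $C$. Its left child is $A\cap C$ and its right child is $A\setminus C$. The root cell is $\mathcal X$, and the leaves are ranked from left to right. We write $\gamma_T$ for the gain curve of a tree $T$.

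**Definition 3** (READ-ONCE TREE) A ranking tree is read-once over $\mathcal S$ if its labels belong to $\mathcal S$ and each member of $\mathcal S$ labels at most one node of the entire tree.

### 2.3 The TreeRank rule

TreeRank chooses the split with the largest immediate gain in AUC. This can fall below the hull with only two binary features. Consider the following distribution.

| $x$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|
| $G$ | 0.9 | 0.1 | 0 |
| $H$ | 0.7 | 0 | 0.3 |

Among perpendicular cuts, TreeRank prefers $\{x_1=1\}$, for which $G-H=0.2$, to $\{x_2=1\}$, for which $G-H=0.1$. No further growing or pruning then yields an AUC above $0.615$. The hull of the two cuts has area $0.635$. Starting with the other cut yields $0.685$.

## 3 Splitting without pile-up

### 3.1 An exchange inequality

Each cell $A$ will carry a finite list of classifiers. Put $m=\mu(A)$. The *local hull* $h$ is the least concave function on $[0,m]$ above the points attached to $\emptyset$, $A$ and the sets $A\cap C$, for $C$ in the list.

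The *knots* $0<u_1<\dots<u_r<m$ are the points where the slope of $h$ changes. For each knot, fix a member $C_i$ of the list with
$$\mu(A\cap C_i)=u_i,\qquad \sigma(A\cap C_i)=h(u_i).$$

To *split at pivot $i$* is to create the left child $A\cap C_i$ with list $\{C_1,\dots,C_{i-1}\}$ and the right child $A\setminus C_i$ with list $\{C_{i+1},\dots,C_r\}$. Let $h^i$ be the curve on $[0,m]$ obtained by placing the local hulls of these children end to end.

A split may lower the curve at another knot. The next lemma shows that the loss is at most what is gained when the two knots exchange roles.

**Lemma 1** (EXCHANGE INEQUALITY) *For all $1\le i,j\le r$,*
$$h^i(u_j)+h^j(u_i)\ \ge\ h(u_i)+h(u_j).$$

### 3.2 The HullRank algorithm

The *completed curve* $\Gamma$ of a partly grown tree consists of the local hulls of its leaves, placed end to end. The algorithm uses $\Gamma$ to compare splits.

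> **HullRank Algorithm**
>
> 1. (INITIALIZATION) Give the root the list $\mathcal S$.
> 2. (ITERATIONS) While some leaf has a knot, let $\Gamma^i$ be the completed curve that results from splitting this leaf at pivot $i$. Split it by one of two rules.
>    - *Random rule:* draw $i$ from a probability vector $\pi$ such that $\sum_i\pi_i\Gamma^i\ge\Gamma$ everywhere.
>    - *$\Phi$-rule:* choose $i$ maximizing $\Phi(\Gamma^i)$.
> 3. (OUTPUT) Rank the leaves from left to right.

**Theorem 1** (MATCHING THE HULL) *Let $\mu$ be a probability measure, $\sigma\ll\mu$ a finite signed measure, and $\mathcal S$ a family of $k$ measurable sets. Under either rule, HullRank is well defined and returns a read-once tree $T$ over $\mathcal S$, with at most $k+1$ leaves.*

(i) *Under the random rule, $\mathbb E[\gamma_T(u)]\ge h_{\mathcal S}(u)$ for all $u\in[0,1]$.*

(ii) *Under the $\Phi$-rule, for any criterion $\Phi$, we have $\Phi(\gamma_T)\ge\Phi(h_{\mathcal S})$.*

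*In particular, for every distribution of $(X,Y)$, some read-once tree has AUC at least the area under the ROC convex hull of $\mathcal S$.*

Each split requires $O(k^2)$ values of $\mu$ and $\sigma$. It also requires either at most $k$ evaluations of $\Phi$ or one linear program of size polynomial in $k$.

*Remark 1* (OTHER AXES AND LABELS) If $G\ll H$, one may take $(\mu,\sigma)=(H,G)$. The gain curve is then the ROC curve itself, and (ii) covers every partial or weighted AUC. The choice $\sigma(C)=\mathbb E[Y\mathbb I\{X\in C\}]$ covers integrable real labels.

*Remark 2* (RETRAINING WITHIN CELLS) Adding classifiers to the list of a leaf can only raise $\Gamma$. One may therefore train finitely many new splits inside cells, by any method, without losing inequalities (i) and (ii).

*Remark 3* (FORESTS) Draw an independent tree for each instance, and rank the instance by its $\mu$-quantile in that tree, with ties broken uniformly. This randomized ranking has gain curve $\mathbb E\gamma_T$. By (i), its ROC curve dominates the hull.

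If the hull is replaced by the broken line through the classifiers, the tree can be built without labels.

**Corollary 1** (LABEL-FREE ASSEMBLY) *Fix $\mu$ and sets with $0<\mu(C_1)<\dots<\mu(C_k)<1$. There is a law on read-once trees over these sets, not depending on $\eta$, with the following property. For every $\eta$ with $0<p<1$, the expected AUC equals $\mathrm{AUC}(\ell)$, where $\ell$ is the broken line through the points attached to $\emptyset,C_1,\dots,C_k,\mathcal X$.*

The expectation in Theorem 1(i) cannot be removed.

**Proposition 1** (NEED FOR AVERAGING) *There are a distribution and four classifiers such that the curve of every read-once tree over them lies strictly below their hull somewhere.*

## 4 Learning the tree from data

Let $\mathcal C$ be a class of classifiers containing $\emptyset$ and $\mathcal X$. From now on $\mu$ and $\sigma$ are as in Sect. 2.1, and hats denote their empirical versions based on $n\ge2$ independent observations. We assume the usual measurability of suprema over $\mathcal C$.

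### 4.1 Choosing the classifiers

For $\omega\in[0,1]$, put $U_\omega(C)=\sigma(C)-\omega\mu(C)$. Maximizing $U_\omega$ is the weighted classification problem in Sect. 3.3 of Clémençon et al. (2011). Suppose that a routine returns $C_\omega\in\mathcal C$ with
$$U_\omega(C_\omega)\ge\sup_{C\in\mathcal C}U_\omega(C)-\varepsilon/2.\tag{2}$$

Call it at $\omega=0$ and $\omega=1$. Starting from $[0,1]$, bisect an interval $[s,t]$, and call the routine at its midpoint, whenever
$$(t-s)\big(\mu(C_s)-\mu(C_t)\big)>2\varepsilon.$$
Let $\mathcal S$ collect the outputs. This is a version, for inexact calls, of the sandwich method for convex curves (Rote 1992).

**Proposition 2** *For $0<\varepsilon\le1$, the procedure makes at most $2+4/\sqrt\varepsilon$ calls, and $h_{\mathcal S}\ge h_{\mathcal C}-\varepsilon$.*

Combined with Theorem 1, this bounds the total effect of the classification errors by $\varepsilon$, at any depth.

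### 4.2 Performance bounds

Run this procedure with $(\hat\mu,\hat\sigma)$, so that (2) is required only on the sample. The same sample is used to grow the tree. We control overfitting by penalizing the completed curve.

Each cell occupies a half-open interval $(a,b]$ of the horizontal axis. Its knots cut this interval into *gaps*, also open on the left and closed on the right. When the cell is split, each $u\in(a,b]$ is *charged* $\min\{u-a,b-u\}$, unless the pivot is an endpoint of the gap containing $u$. Let $K(u)$ be the total charge so far, and $m(u)$ the empirical mass of the current cell of $u$. *Penalized HullRank* applies either rule to
$$Z(u)=\hat\Gamma(u)-\varepsilon\big(1+m(u)+K(u)\big)\tag{3}$$
in place of $\Gamma$.

**Theorem 2** (THE WHOLE CURVE) *There is an absolute constant $c_0$ with the following property. Let $\mathcal C$ have VC dimension $V\ge1$, let $\delta\in(0,1)$, and suppose that*
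$$c_0\sqrt{\frac{(V\log n+\log(1/\delta))\log n}{n}}\le\varepsilon\le1.$$
*Assume that (2) holds for the empirical measures. Then penalized HullRank returns a tree $T$ with at most $3+4/\sqrt\varepsilon$ leaves. For every distribution, with probability at least $1-\delta$ over the sample:*

(i) *under the random rule, $\mathbb E_T[\gamma_T]\ge h_{\mathcal C}-4\varepsilon$ on $[0,1]$, the expectation being over the pivots;*

(ii) *under the $\Phi$-rule, for any criterion $\Phi$, we have $\Phi(\gamma_T)\ge\Phi(h_{\mathcal C}-4\varepsilon)$.*

For the AUC, another penalty removes the logarithms. It is specified in Sect. A.7.

**Theorem 3** (OPTIMAL RATE FOR THE AUC) *There are absolute constants $c_0,c_1$ with the following property. Let $\mathcal C$ have VC dimension $V\ge1$, let $\delta\in(0,1)$, and suppose that*
$$c_0\sqrt{\frac{V+\log(1/\delta)}n}\le\varepsilon\le1.$$
*Given a routine satisfying (2) for the empirical measures, a deterministic algorithm makes at most $2+4/\sqrt\varepsilon$ calls, otherwise runs in polynomial time, and returns a read-once tree $T$ over the outputs. For every distribution, with probability at least $1-\delta$,*
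$$\mathrm{AUC}(\gamma_T)\ge\mathrm{AUC}(h_{\mathcal C})-\frac{c_1\varepsilon}{p(1-p)}.$$

### 4.3 Splits made of perpendicular cuts

Let $\mathcal C_\kappa$ consist of the unions of leaves of trees on $\mathbb R^q$ with at most $\kappa\ge1$ perpendicular cuts. These are the splits available to the LeafRank procedure of Clémençon et al. (2011).

**Corollary 2** (ORACLE INEQUALITY) *Apply Theorem 3 to $\mathcal C_\kappa$ with the smallest permitted $\varepsilon$. With probability at least $1-\delta$,*
$$\mathrm{AUC}^*-\mathrm{AUC}(\gamma_T)\le\mathrm{AUC}^*-\mathrm{AUC}(h_{\mathcal C_\kappa})+\frac{c}{p(1-p)}\sqrt{\frac{\kappa\log(2q)+\log(1/\delta)}n},$$
*where $c$ is absolute. If $\kappa\to\infty$, $\kappa/n\to0$ and $\delta=1/n$, the tree is AUC consistent for every distribution on $\mathbb R^q\times\{-1,+1\}$.*

Proposition 6 of Clémençon et al. (2011) compares a pruned tree with the best subtree of the tree that was grown, so errors made while growing remain in its approximation term. Here that term depends only on how well $\mathcal C_\kappa$ solves each classification problem separately. Corollary 2 does require (2), which a greedy search within $\mathcal C_\kappa$ need not satisfy.

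## 5 Lower bounds

The size and the rate in Theorem 3 cannot be improved in general, even when $\mathcal C$ contains the true level sets.

**Proposition 3** (i) *Let $X$ be uniform on $[0,1]$, let $\eta(x)=x$, and let $\mathcal C$ be the class of half-lines. Every scoring function with $N$ values has AUC at most $\mathrm{AUC}(h_{\mathcal C})-1/(3N^2)$.*

(ii) *Let $\mathcal C$ have VC dimension $V$, with $2\le V\le n$. For every learning algorithm, there is a distribution with $p=1/2$ under which its expected AUC is at most $\mathrm{AUC}(h_{\mathcal C})-c\sqrt{V/n}$, where $c>0$ is absolute.*

## 6 Conclusion

Relative to the hull of the available splits, the pile-up of errors can be avoided by the choice of pivots. A tree that passes its unused classifiers to its children, and judges splits by the completed curve, matches the hull for any given monotone quasi-convex criterion. Averaging over trees matches the entire curve. We do not know whether a single tree that may reuse classifiers can always dominate the hull, nor whether the logarithmic factor in Theorem 2 is needed.

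## Appendix A: Proofs

The letter $c$ denotes absolute constants that may change from line to line and do not depend on $c_0$.

### A.1 Proof of Lemma 1

For $i=j$ there is equality. Let $i<j$, and put
$$C=A\cap C_i,\qquad D=A\cap C_j,\qquad e=\mu(C\setminus D),\qquad\lambda=\frac e{u_j-u_i+e}\in[0,1).$$
Since $\mu(C\cap D)=u_i-e$ and $\mu(C\cup D)=u_j+e$,
$$(1-\lambda)\mu(C\cap D)+\lambda\mu(D)=u_i,\qquad(1-\lambda)\mu(C\cup D)+\lambda\mu(C)=u_j.$$

The left child of pivot $j$ is $D$, and its list contains $C_i$. Concavity of its local hull gives
$$h^j(u_i)\ge(1-\lambda)\sigma(C\cap D)+\lambda\sigma(D).$$
The right child of pivot $i$ is $A\setminus C$, and its list contains $C_j$. Its hull, translated by $(\mu(C),\sigma(C))$, lies above the points attached to $C$ and $C\cup D$. Hence
$$h^i(u_j)\ge(1-\lambda)\sigma(C\cup D)+\lambda\sigma(C).$$
The two right-hand sides add up to $\sigma(C)+\sigma(D)=h(u_i)+h(u_j)$. □

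### A.2 Proof of Theorem 1

We prove a lemma that also covers the penalty (3). Consider a cell with $r\ge1$ knots, and set $u_0=0$, $u_{r+1}=m$ and $x(u)=\min\{u,m-u\}$. For $u\in(u_j,u_{j+1}]$, define
$$R_i(u)=\begin{cases}u_i,&i\le j,\\ m-u_i,&i>j,\end{cases}\qquad\qquad K_i(u)=x(u)\,\mathbb I\{i\notin\{j,j+1\}\}.$$
These are the mass that pivot $i$ removes from the cell of $u$ and the charge that it imposes on $u$.

**Lemma 2** *For every $\tau\ge0$, there is a probability vector $\pi$ such that, for all $u\in(0,m]$,*
$$\sum_{i=1}^r\pi_i\Big[h^i(u)-h(u)+\tau\big(R_i(u)-K_i(u)\big)\Big]\ge0.$$

*Proof* By compactness of the simplex, it suffices to treat finitely many values of $u$. By the minimax theorem, it then suffices to find, for each finitely supported probability $W$ on $(0,m]$, a vector $\pi$ for which the $W$-integral of the sum is nonnegative.

For $1\le i\le r$, let $\Lambda_i$ be the continuous function that is affine on each gap, equals $1$ at $u_i$, and vanishes at the other points $u_0,\dots,u_{r+1}$. Put $w_i=\int\Lambda_i\,dW$. If all $w_i$ vanish, then $W$ is concentrated at $m$ and any pivot will do. Otherwise take $\pi$ proportional to $w$.

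Put $d_{ij}=h^i(u_j)-h(u_j)$. The function $h^i-h$ is concave on each gap and vanishes at $0$ and $m$. Therefore $h^i-h\ge\sum_jd_{ij}\Lambda_j$, and Lemma 1 gives
$$\sum_iw_i\int(h^i-h)\,dW\ \ge\ \frac12\sum_{i,j}w_iw_j(d_{ij}+d_{ji})\ \ge\ 0.\tag{4}$$
This computation is valid for any finite positive measure $W$.

The coefficient of $\tau$ is a positive multiple of $\iint J(v,u)\,dW(v)\,dW(u)$, where
$$J(v,u)=\sum_i\Lambda_i(v)\big(R_i(u)-K_i(u)\big).$$
If $u$ and $v$ share a gap, no charge appears in this sum, so $J(v,u)\ge0$. If $v$ lies in an earlier gap than $u$, linear interpolation gives
$$\sum_i\Lambda_i(v)R_i(u)=v,\qquad\sum_i\Lambda_i(u)R_i(v)=m-u.$$
Thus $J(v,u)+J(u,v)\ge v+(m-u)-x(u)-x(v)\ge0$. The double integral is nonnegative by symmetry. □

Lemma 2 with $\tau=0$ supplies the vector required by the random rule. Under that rule, the conditional expectation of $\Gamma(u)$ does not decrease at any step. Under the $\Phi$-rule, quasi-convexity and monotonicity give
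$$\max_i\Phi(\Gamma^i)\ge\Phi\Big(\sum_i\pi_i\Gamma^i\Big)\ge\Phi(\Gamma).$$

A split removes its pivot from the list and gives the children disjoint lists. The tree is therefore read-once, and there are at most $k$ splits. Initially $\Gamma=h_{\mathcal S}$. At the end no leaf has a knot. Since $\sigma\ll\mu$, the local hull of a leaf $A$ is then the segment from $(0,0)$ to $(\mu(A),\sigma(A))$, so $\Gamma=\gamma_T$. □

### A.3 Proof of Corollary 1

Identify a signed measure $\sigma\ll\mu$ with its values on the atoms of positive mass generated by $C_1,\dots,C_k$. For fixed $\mu$, both $\int\ell$ and $\int\gamma_T$ are linear forms in this finite vector. Theorem 1 gives, for every $\sigma$,
$$\max_T\int\gamma_T\ \ge\ \int h_{\mathcal S}\ \ge\ \int\ell,$$
where the maximum is over the finitely many read-once trees. By the separation theorem, the form $\int\ell$ is a convex combination of the forms $\int\gamma_T$. Its coefficients give the required law, by (1). □

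### A.4 Proof of Proposition 1

Let $\mathcal X=\{0,1\}^4$ and $C_j=\{x_j=1\}$. Let $\mu_0$ be uniform on the five *base points* $1111,1110,1100,1000,0000$, and let $\sigma_0$ give them the values $2,1,0,-1,-2$. By Möbius inversion, there is a signed measure $\xi$ with
$$\xi\{x:\ x_j=1\text{ for all }j\in S\}=\pm100^{|S|},\qquad S\subset\{1,2,3,4\},$$
where the sign is negative exactly for $S=\{1,2\},\{2,4\},\{1,2,4\},\{2,3,4\}$. For small $t>0$, put $\sigma_t=\sigma_0+t\xi$ and $\mu_t=(1-t^2)\mu_0+t^2\mu_1$, with $\mu_1$ uniform on $\mathcal X$.

Suppose that a read-once tree dominates the hull for arbitrarily small $t$. In the limit it must separate the five base points, in the correct order, with its four splits. It is therefore a binary search tree on the keys $1,2,3,4$.

Let $N_j$ be the union of the leaves ranked above the cut made at node $j$. It contains the same base points as $C_j$. Each leaf contains a base point, so the slopes of $\gamma_T$ stay bounded, and
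$$\gamma_T(\mu_t(C_j))-\sigma_t(C_j)=t\big(\xi(N_j)-\xi(C_j)\big)+O(t^2).\tag{5}$$

The indicator of $N_j$ is computed by starting from $f=x_j$ and moving up the tree. An ancestor $i<j$ replaces $f$ by $x_if$. An ancestor $i>j$ replaces it by $x_i+(1-x_i)f$. The result is multilinear, with coefficients in $\{0,\pm1\}$. Let $S$ be the set of keys on the path from the root to $j$, and let $b$ of them exceed $j$. The leading term is $(-1)^b\prod_{i\in S}x_i$. When $|S|\ge2$, this term determines the sign of $\xi(N_j)-\xi(C_j)$.

That sign is negative at the last node of each of the following paths from the root:
$$12,\quad132,\quad1423,\quad143,\quad234,\quad24,\quad312,\quad32,\quad4123,\quad413,\quad421,\quad43.$$
Every binary search tree on four keys contains one of these paths. By (5), it fails to dominate for small $t$. As there are finitely many trees, one value of $t$ defeats them all.

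Finally, let $X$ have law $\mu_t$ and put $\eta=1/2+a\,d\sigma_t/d\mu_t$, with $a>0$ small. This replaces every curve $\gamma(u)$ by $u/2+a\gamma(u)$ and preserves the conclusion. □

### A.5 Proof of Proposition 2

For a family $\mathcal A$, let $F_{\mathcal A}(\omega)$ be the supremum of $U_\omega$ over $\mathcal A\cup\{\emptyset,\mathcal X\}$. Since $0\le\sigma\le\mu$, all hulls have slopes in $[0,1]$. Hence
$$h_{\mathcal A}(u)=\min_{0\le\omega\le1}\{F_{\mathcal A}(\omega)+\omega u\}.\tag{6}$$

Applying (2) at two costs $s<t$ and adding gives $\mu(C_t)-\mu(C_s)\le\varepsilon/(t-s)$. Suppose that $b$ intervals of length $2^{-l}$ are bisected. The mass $\mu(C_\omega)$ drops by more than $2\varepsilon2^l$ across each of them. It rises by at most $\varepsilon2^l$ between two consecutive ones. Thus $b\varepsilon2^l\le1$, and the number of bisections is at most
$$\sum_{l\ge0}\min\{2^l,2^{-l}/\varepsilon\}\le4/\sqrt\varepsilon.$$

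Now let $\omega=\lambda s+(1-\lambda)t$ lie in an interval $[s,t]$ that is not bisected. Convexity of $F_{\mathcal C}$ gives
$$\begin{aligned}F_{\mathcal C}(\omega)&\le\lambda U_s(C_s)+(1-\lambda)U_t(C_t)+\varepsilon/2\\&\le F_{\mathcal S}(\omega)+\lambda(1-\lambda)(t-s)\big(\mu(C_s)-\mu(C_t)\big)+\varepsilon/2\ \le\ F_{\mathcal S}(\omega)+\varepsilon.\end{aligned}$$
The result follows from (6). □

### A.6 Proof of Theorem 2

A split changes $Z$ by the bracket in Lemma 2, with $\tau=\varepsilon$. As in Sect. A.2, the random rule is well defined and does not decrease $\mathbb E_TZ$, and the $\Phi$-rule does not decrease $\Phi(Z)$. Initially $Z=\hat h_{\mathcal S}-2\varepsilon\ge\hat h_{\mathcal C}-3\varepsilon$. It is therefore enough to prove that, with probability at least $1-\delta$,
$$\hat h_{\mathcal C}\ge h_{\mathcal C}-\varepsilon\qquad\text{and}\qquad\gamma_T\ge\hat\gamma_T-\varepsilon(1+K)\tag{7}$$
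for every tree that can be grown.

Fix such a tree and $u\in(0,1]$. Let $A_0\supset\dots\supset A_D$ be the cells whose intervals contain $u$. Let $x_d$ be the distance from $u$ to the nearer end of the interval of $A_d$. The sequence $x_d$ is nonincreasing and at most $1/2$. Also $D\le\min\{n,6/\sqrt\varepsilon\}$.

*Charges.* Call a step *free* if its pivot is an endpoint of the gap of $u$. Suppose that it is the left endpoint. Then $u$ goes right, and the inherited classifiers can only move further right on the axis, since they are united with the pivot. So $u$ lies in the first gap of its new cell. A second free step must use the first knot, and sends $u$ to a child with an empty list. The case of a right endpoint is symmetric. There are thus never three free steps in a row, which gives
$$S:=\sum_{d<D}x_d\le1+3K(u).\tag{8}$$

*Uniform deviations.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1) in the following form. For a class with shatter coefficient $\mathbb S$, with probability at least $1-\delta'$, all its members satisfy
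$$|P(B)-P_n(B)|\le c\big(\sqrt{P_n(B)L/n}+L/n\big),\qquad L=\log(8\mathbb S(2n)/\delta').$$

For $d<d'$, divide $A_d$ into three sets: the part ranked above $A_{d'}$, the cell $A_{d'}$, and the part ranked below it. For fixed $d'$, over all $d$ and all paths with splits in $\mathcal C$, these sets form a class with $\mathbb S(2n)\le3d'2^{d'}(2n+1)^{Vd'}$.

Put $\zeta^2=(V\log n+\log(1/\delta))/n$. Apply the inequality to these sets and to their products with $\{Y=+1\}$, and take a union bound over $d'$. With probability at least $1-\delta$, all of them satisfy
$$e(B):=|(\mu-\hat\mu)(B)|+|(\sigma-\hat\sigma)(B)|\le c\big(\zeta\sqrt{d'\hat\mu(B)}+d'\zeta^2\big).\tag{9}$$
The case $d'=1$ and (6) give the first part of (7).

*Chaining along the path.* Let $\varphi_d$ equal $1$ on the cells ranked above $A_d$ and $0$ on those ranked below. On $A_d$, give it the constant value for which $\int\varphi_d\,d\hat\mu=u$. Extend $e(\cdot)$ to functions by integration.

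The point $(\int\varphi_D\,d\mu,\int\varphi_D\,d\sigma)$ lies on the $1$-Lipschitz curve $\gamma_T$, while $\int\varphi_D\,d\hat\sigma=\hat\gamma_T(u)$. Hence $\gamma_T(u)\ge\hat\gamma_T(u)-e(\varphi_D)$.

The difference $\varphi_{d'}-\varphi_d$ vanishes outside $A_d$, is bounded by $1$, and is constant on each of the three sets above. Its $L^1(\hat\mu)$ norm is at most $2x_d$. Indeed, either $\varphi_d$ and $\varphi_{d'}$ both have integral $x_d$ over $A_d$, or $1-\varphi_d$ and $1-\varphi_{d'}$ do. By (9),
$$e(\varphi_{d'}-\varphi_d)\le c\big(\zeta\sqrt{d'x_d}+d'\zeta^2\big).$$

Sum over consecutive terms $d<d'$ of the sequence $0,1,2,4,\dots,D$. There are at most $c\log n$ of them, and monotonicity gives $\sum d'x_d\le1+4S$. Moreover $\varphi_0$ is constant, so $e(\varphi_0)\le c\zeta$. The Cauchy–Schwarz inequality yields
$$e(\varphi_D)\le c\big(\zeta\sqrt{(1+S)\log n}+D\zeta^2\big).$$
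By (8) and the bound on $D$, this is at most $\varepsilon(1+K(u))$ when $c_0$ is large enough. □

### A.7 Proof of Theorem 3

*The algorithm.* Obtain $\mathcal S$ as in Sect. 4.1, using the empirical measures. Call a leaf *open* if it has a knot and empirical mass greater than $\varepsilon$. To *extend* an open leaf is to split it and then split each of its open children.

First consider a random extension of a leaf of mass $m$, with every pivot drawn proportionally to $w_i=(u_{i+1}-u_{i-1})/2$. By (4) with Lebesgue measure, the expected area under $\hat\Gamma$ does not decrease. We claim that, with probability at least $1/16$, all resulting open leaves have mass at most $3m/4$. Note that $\sum_iw_i\le m$.

- If $[m/4,3m/4]$ contains a knot, the knots in this interval have total weight at least $m/4$. Choosing any of them suffices.
- Otherwise one gap covers this interval, and one of its endpoints is a knot. By symmetry, suppose that it is the left one. It is chosen with probability at least $1/4$, and the left child then has mass at most $m/4$. The knots of the right child all lie beyond position $3m/4$ of the parent. If that child is open, its first knot is chosen with probability at least $1/4$. This leaves one cell with an empty list and one of mass at most $m/4$.

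Consequently, with $\rho=15/16+(3/4)^{1/4}/16<1$, the new open leaves satisfy
$$\mathbb E\sum\hat\mu(A)^{5/4}\le\rho\,m^{5/4}.\tag{10}$$

Put $b=\rho^{-1/2}$ and $B=1/(1-b\rho)$. Give a cell $A$ of depth $2j$ the cost $b^j\hat\mu(A)^{5/4}$. Let $M$ be the total cost of the cells already extended, and $M'$ that of the open leaves. By (10) and the identity $B=1+Bb\rho$, a random extension does not decrease the expectation of
$$\int_0^1\hat\Gamma-\varepsilon(M+BM').$$

The algorithm extends each open leaf in the way that maximizes this quantity, examining at most $|\mathcal S|^3$ possibilities. The quantity then never decreases. At termination, leaves that still have knots have mass at most $\varepsilon$. Replacing their hulls by chords loses area at most $\sum\hat\mu(A)^2\le\varepsilon$. Therefore
$$\int\hat\gamma_T-\varepsilon M\ge\int\hat h_{\mathcal S}-(B+1)\varepsilon.\tag{11}$$

*Generalization.* We use the following theorem of Li et al. (2001). Let a class have VC dimension $v\ge1$, and let $\alpha,\nu,\delta'\in(0,1/2]$. If
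$$n\ge \frac{c\,\big(v\log(1/\nu)+\log(1/\delta')\big)}{\alpha^2\nu},$$
then, with probability at least $1-\delta'$, we have $|P-P_n|\le\alpha(P+P_n+\nu)$ throughout the class.

The children of nodes at depth $d$ are intersections of $d+1$ members of $\mathcal C$ or their complements. They lie in a class of VC dimension at most $cV(d+1)^2$. Put $\zeta^2=(V+\log(1/\delta))/n$. For all $d\ge0$ and $j\ge1$, take
$$\nu=2^{-j},\qquad\delta'=\delta2^{-d-j-3},\qquad\alpha=c(d+1)\zeta\sqrt{j/\nu},$$
and apply the theorem to $\mu$ and $\sigma$ whenever $\alpha\le1/2$. The total failure probability is at most $\delta/2$.

For an internal node $A$ of depth $d$, choose $j$ with $\nu<\hat\mu(A)\le2\nu$. Then $\zeta\le\varepsilon\le2\nu$. Let $e$ be the largest estimation error of $\mu$ or $\sigma$ on its two children. If $\alpha\le1/2$, then $e\le10\alpha\nu$. Otherwise $e\le1\le(2\alpha)^4$. In both cases
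$$e\le c(d+1)^4\zeta\nu^{1/4}.$$

Each split adds a signed triangle to the region under the curve. Writing $L,R$ for the children of an internal node, we thus have
$$\int\gamma_T=\frac p2+\frac12\sum_{\text{internal nodes}}\big(\sigma(L)\mu(R)-\sigma(R)\mu(L)\big),$$
and likewise for the empirical curve. The term of node $A$ is estimated with error at most
$$c\big(e\hat\mu(A)+e^2\big)\le c(d+1)^8\zeta\,\hat\mu(A)^{5/4}.$$
Every internal node is an extended cell or a child of one, and $b>1$. These errors therefore sum to at most $c\zeta M$, which is at most $\varepsilon M$ for large $c_0$.

Finally, the same theorem with $\nu=1/2$, applied to $\mathcal C$, and (6) give $|p-\hat p|\le\varepsilon$ and $\hat h_{\mathcal C}\ge h_{\mathcal C}-\varepsilon$, with probability at least $1-\delta/2$. With (11) and Proposition 2, we obtain
$$\int\gamma_T\ge\int h_{\mathcal C}-(B+4)\varepsilon.$$
Equation (1) completes the proof. □

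### A.8 Proof of Corollary 2

Adding empty cuts if necessary, suppose that a tree has exactly $\kappa$ cuts. The partition it induces on $m$ points is determined by its shape, its cut coordinates and the numbers of points in its leaves. Hence $\mathcal C_\kappa$ has at most
$$4^\kappa q^\kappa\binom{m+\kappa}{\kappa}2^{\kappa+1}$$
traces on these points, which gives $V\le c\kappa\log(2q)$. The inequality follows from Theorem 3.

Finite unions of boxes approximate every Borel set in $\mu$-measure. So $F_{\mathcal C_\kappa}(\omega)$ increases to $\mathbb E(\eta(X)-\omega)_+$, uniformly in $\omega$ by Dini's theorem. By (6), $\mathrm{AUC}(h_{\mathcal C_\kappa})\to\mathrm{AUC}^*$. □

### A.9 Proof of Proposition 3

Let $X'$ be an independent copy of $X$. For $p=1/2$, conditioning on $(X,X')$ gives the standard identity
$$\mathrm{AUC}^*-\mathrm{AUC}(s)=2\,\mathbb E\big[|\eta(X)-\eta(X')|\,\chi_s(X,X')\big].\tag{12}$$
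Here $\chi_s$ equals $1$ on pairs that $s$ misorders, $1/2$ on pairs that it ties, and $0$ otherwise. In both constructions below, $\mathrm{AUC}(h_{\mathcal C})=\mathrm{AUC}^*$.

(i) For a set $A\subset[0,1]$ of length $m$, we have $\iint_{A^2}|x-x'|\,dx\,dx'\ge m^3/3$. The ties alone contribute at least $\sum_lm_l^3/3\ge1/(3N^2)$ to (12), where the $m_l$ are the lengths of the $N$ sets on which $s$ is constant.

(ii) Let $r=\lfloor V/2\rfloor$, and let $X$ be uniform on $2r$ shattered points, grouped in pairs. In each pair, independently and at random, give one point $\eta=1/2+\theta$ and the other $\eta=1/2-\theta$, where $\theta=\frac18\sqrt{r/n}$.

Reversing one pair changes the law of the sample by a Kullback–Leibler divergence of at most $18n\theta^2/r<1/2$. Let $b$ be the number of pairs that the learned score fails to order strictly correctly. Pinsker's inequality gives $\mathbb Eb\ge r/4$.

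For any two such pairs, at least one of the two cross comparisons between a high point and a low point also fails. Thus at least $b^2/2$ comparisons between high and low points are wrong or tied. By (12), the deficit is at least $\theta b^2/(2r^2)$. By Jensen's inequality, its expectation is at least $\theta/32$. Some fixed assignment therefore has at least this expected deficit. □
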